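\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\SO}{\mathcal S_\Omega}
\newcommand{\PW}{\mathit{PW}}
\newcommand{\Ent}{\mathsf H}
\newcommand{\ent}{\mathsf h}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Recovering Random Spectra from the Smoothed Level Density:
the Threshold at Half the Heisenberg Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A level density in $\R^d$ is smoothed by keeping only the frequencies in
a bounded, open, symmetric set $\Omega$. The levels are assumed to form a
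stationary point process with a non-random density $\rho$ and absolutely
continuous conditional distributions, such as the Sine$_\beta$ or the
Ginibre process. It is proved that smoothing loses nothing if
$|\Omega|>d\rho$: the levels are almost surely a function of the smoothed
density, and no other stationary process of intensity at most $\rho$ has
the same smoothed statistics. If $|\Omega|<d\rho$, there is such a
process, with a different two-point function. For real spectra the
threshold is a total observation time of half the Heisenberg time,
wherever the observed times lie. It is also shown that convergence to
Sine$_\beta$ at a fixed energy follows from convergence in law of the
linear statistics of any one bandwidth $B>1/2$. The case $|\Omega|=d\rho$
is left open.
\end{abstract}

\section{Introduction}

Random Matrix Theory (RMT) makes two kinds of predictions about a
spectrum. Some, like level repulsion, concern individual levels. Others
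concern the level density after it has been averaged over several
spacings. To compare them, let $H$ be a Hermitian matrix of dimension $N$
with eigenvalues $E_i$, and let $\Delta$ be the mean spacing near an
energy $E$. The unfolded levels $x_i=(E_i-E)/\Delta$ form a configuration
$X_N$, whose density smoothed with a function $f$ is
\begin{equation}
X_N(f)=\sum_i f(x_i)=\int \hat f(\xi)\,\Tr e^{i\xi T_H(H-E)}\,d\xi .
\label{eq:smooth}
\end{equation}
Here $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$, and $T_H=2\pi/\Delta$ is
the Heisenberg time. Restricting the support of $\hat f$ to a set
$\Omega$ amounts to observing the trace of the propagator at the times in
$T_H\Omega$. The smoothed correlators are the moments of the variables
(\ref{eq:smooth}). For the Gaussian unitary ensemble, for instance, the
connected density-density correlator tends to
\[
\delta(s)-\frac1{2\pi^2s^2}+\frac{\cos 2\pi s}{2\pi^2s^2},
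\]
and averaging over a few spacings removes the oscillation.

Smoothed correlators are usually the easier ones to obtain. Br\'ezin and
Zee \cite{BZ} found the smoothed two-point function of non-Gaussian
invariant ensembles, and Wigner matrices were treated in \cite{KKP,HK}.
Lu\v{c}i\'c \cite{Lucic}, whose paper is the starting point of this one,
extended the supersymmetry method beyond the $\sigma$-model so that one
integral covers both small and large energy differences. For large
differences he averages over a few spacings and discards the oscillating
terms, and he proposes to carry the method over to other ensembles. This
raises a question that is tied to no particular ensemble: how much is
lost in the averaging?

There are indications in physics that little is lost. Andreev and
Altshuler \cite{AA} expressed the smooth and oscillating parts of the
two-point function through the same determinant. Berry and Keating
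\cite{BeK} proposed that periodic orbits up to the time $T_H/2$ fix the
levels of a chaotic system, and related resummations reproduce the
oscillating terms \cite{BoK,MHABH}. The elementary fact behind this is
that the characteristic polynomial of a unitary matrix $U$ is determined
by $\det U$ and the traces $\Tr U^k$, $k\le N/2$. That identity needs an
initial interval of times, has no direct counterpart for eigenvalues in
the plane, and by itself gives no control as $N\to\infty$. In the opposite
direction, Lagarias and Rodgers \cite{LR} showed that, at any finite
bandwidth, the correlation functions of \emph{distinct} points of the
sine process are reproduced by a process supported on a lattice. It
follows that smoothed correlators up to a fixed order never determine the
sine process.

Related questions have been studied in harmonic analysis. If the
positions of the points are known and only their weights are not, the
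problem is linear. It is governed by Landau's density conditions
\cite{Landau}, and for the sine processes see \cite{Ghosh,BSZ}. Unknown
positions can be recovered from low frequencies by Prony's method or by
convex programming \cite{VMB,CF}. On a $d$-dimensional torus,
$O(n\log^{d-1}n)$ suitably placed frequencies determine any $n$ point
masses \cite{DKP}. Recovery of finitely many points from arbitrary power
sums is considered in \cite{MSW}. The comparison of Fourier constraints
with particle coordinates is also a guiding heuristic for stealthy
particle systems \cite{TZS}.

In this paper, that comparison is proved to give the threshold for
infinite random spectra. The levels form a stationary process $X$ in
$\R^d$ which is \emph{regular}: it has a non-random density $\rho$, and
the points in a cube have an absolutely continuous law given their number
and the points outside. This includes the Sine$_\beta$ processes for all
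$\beta>0$, the Ginibre process and the Poisson processes. The set $\Omega$
is any bounded, open, symmetric set.
\begin{itemize}
\item If $|\Omega|>d\rho$, the levels are almost surely determined by the
smoothed density, and the smoothed statistics characterize $X$ among
stationary processes of intensity at most $\rho$
(Theorem~\ref{th:large}).
\item If $|\Omega|<d\rho$, another stationary process of intensity $\rho$
has the same smoothed statistics but a different unsmoothed two-point
function (Theorem~\ref{th:small}).
\item Let $d=\rho=1$ and $\Omega=(-B,B)$. For $B>1/2$, the competing
process need not be stationary, and a criterion for universality at a
fixed energy results (Theorem~\ref{th:fixed}). For $B<1/2$, the least
intensity of distinct levels in a stationary process with the same
smoothed statistics is exactly $2B$ (Theorem~\ref{th:distinct}).
\end{itemize}
For a regular real spectrum, then, any open set of positive times of total
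length greater than $T_H/2$ is enough. The times between $100\,T_H$ and
$100.51\,T_H$ are an example. The proofs give neither an algorithm nor a
rate, and they do not cover the case $|\Omega|=d\rho$.

The uniqueness proof follows the plan by which identifiability is deduced
from tangent spaces in the theory of secant varieties \cite{CC,CM}. Since
there are infinitely many unknowns, linear dimension is replaced by von
Neumann dimension (see \cite{AL}), and the dimension of a variety by
entropy accumulated over scales (compare \cite{HS}). Taylor coefficients
are counted in the manner of Siegel \cite{Siegel}. The converse combines
rounding in the style of Beck and Fiala \cite{BF} with Vitushkin's method
of counting cubes \cite{YC}.

Section~\ref{sec:review} collects the definitions and tools.
Section~\ref{sec:beyond} examines how the smoothed density responds to
displacements of the levels. The theorems are stated and proved in
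section~\ref{sec:cor}, separately for large and small $\Omega$. The facts
on dimension are proved in appendix~\ref{ap:dim}, and a counting lemma in
appendix~\ref{ap:count}.

\section{Short Review of Stationary Spectra}
\label{sec:review}

A \emph{configuration} is a locally finite sum of unit point masses in
$\R^d$. It is \emph{simple} if no two of them coincide, and is then
identified with its support. It is \emph{tempered} if its mass in a ball
grows at most polynomially with the radius. A point process is a random
configuration, and convergence in law refers to the vague topology. We
write $Q_L=[0,L)^d$, with $L$ an integer, and $\langle x\rangle=1+|x|$.
The intensity of a stationary process is $\iota(X)=\E X(Q_1)$. It is
always assumed finite, so that $\sum_{x\in X}\langle x\rangle^{-d-1}$
converges almost surely (a.s.).

A simple stationary process $X$ of intensity $\rho>0$ is called
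\emph{regular} if:
\begin{itemize}
\item[(R1)] $X(Q_L)/L^d\to\rho$ in probability;
\item[(R2)] for every axis-parallel cube $Q$ with integer vertices, given
$X|_{Q^c}$ and $X(Q)=n$, the points in $Q$, listed in random order, have
a density on $Q^n$.
\end{itemize}
Poisson processes are regular. For Sine$_\beta$ \cite{VV}, normalized to
intensity one, (R2) is contained in \cite[Theorem 1.1]{DHLM}, and (R1)
follows from the central limit theorem for the counting function in
\cite{KVV}. For the Ginibre process, (R2) is the tolerance theorem of
\cite{GP}, and (R1) holds because the number variance is at most the mean.

Let $\mathcal I$ be the $\sigma$-field of translation invariant events. By
the ergodic theorem, (R1) says that $\E[X(Q_1)\mid\mathcal I]=\rho$. An
invariant event can be approximated by local events translated far from
$Q$, so it agrees a.s.\ with an event determined by $X|_{Q^c}$. Hence
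almost every ergodic component of a regular process is regular, with the
same intensity.

\paragraph{Smoothing.}
A \emph{window} is a nonempty, bounded, open set $\Omega=-\Omega$ in
$\R^d$. Fix an integer $b$ such that $|\xi|<b$ on $\Omega$. Let $\SO$ be
the space of real functions $f$ with $\hat f\in C_c^\infty(\Omega)$. The
\emph{smoothed density} of a tempered configuration $X$ is the family
$(X(f))_{f\in\SO}$. We write $X\sim X'$ if two smoothed densities agree.
It is enough to check this on a countable set of $f$ that is dense in the
Schwartz topology.

Two a.s.\ tempered processes have the \emph{same smoothed statistics} if
$X(f)$ and $X'(f)$ have the same law for every $f\in\SO$. By linearity,
their smoothed densities then have the same law. Draw the smoothed density
first, and then draw $X$ and $X'$ independently from their conditional
laws. In this \emph{canonical coupling} $X\sim X'$ a.s. It is jointly
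stationary if both processes are stationary, because translations act on
smoothed densities.

If $X(Q_1)$ has a finite exponential moment, so has $|X(f)|$, by Jensen's
inequality. The law of $X(f)$ is then determined by its moments, so
``smoothed statistics'' may be read as ``smoothed correlators of all
orders''. This applies to all the examples above; for Sine$_\beta$ see
\cite{HV}.

\begin{lemma}\label{le:limit}
Let $(X_N,X_N')$ be jointly stationary pairs with intensities at most
$\rho$, such that $X_N(f)-X_N'(f)\to0$ in probability for every $f\in\SO$.
Then the sequence is tight. Every limit $(X,X')$ is jointly stationary,
has intensities at most $\rho$, and satisfies $X\sim X'$ a.s.
\end{lemma}

\begin{proof}
The bound on the intensities gives tightness, and it survives in the limit
by Fatou's lemma. The expected sum of $|f|$ over the points with $|x|>K$
is at most $\rho\int_{|x|>K}|f|$ for each of the processes. Hence
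$X_N(f)-X_N'(f)$ converges in law to $X(f)-X'(f)$ along the subsequence.
\end{proof}

\paragraph{Dimension per unit volume.}
Fix a stationary process or a jointly stationary pair. An object is
\emph{covariant} if it is a measurable function of the realization and
commutes with translations. The real Hilbert spaces used below are
$L^2(\R^d)$ and $\ell^2(Z)=\ell^2(Z;\R^d)$, where $Z$ is a covariant simple
configuration. For a covariant closed subspace $V$ with orthogonal
projection $P_V$, and a covariant bounded operator $T$, put
\[
\Dim V=\E\Tr(1_{Q_1}P_V1_{Q_1}),\qquad
\rk T=\Dim\overline{\operatorname{ran}T}.
\]
This dimension is additive over orthogonal sums, and it vanishes only if
$V=0$ a.s. Moreover,
\begin{equation}
\rk T=\Dim(\ker T)^\perp=\rk T^*,\qquad \Dim\ell^2(Z)=d\,\iota(Z).
\label{eq:rank}
\end{equation}
In particular, composition with another operator cannot increase the rank.

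Let $\PW$ be the space of real $f\in L^2(\R^d)$ with $\hat f=0$ outside
$\Omega$. Its elements are real analytic. For a closed subspace $V$ of
$\PW$, let $K_V(x)=\sup\{f(x)^2:f\in V,\ \|f\|\le1\}$. Then
$\Dim V=\E K_V(0)$ and $K_{\PW}=|\Omega|$. Define
\[
V(Z)=\{f\in\PW:\nabla f=0\text{ on }Z\},\qquad
G_Zf=(w_z\nabla f(z))_{z\in Z},
\]
where $1/w_z$ is the number of points of $Z$ within distance $\sqrt d$ of
$z$. Thus $V(Z)$ consists of the statistics that do not feel, to first
order, a displacement of the points of $Z$. The operator
$G_Z:\PW\to\ell^2(Z)$ is bounded and has kernel $V(Z)$. By
(\ref{eq:rank}),
\begin{equation}
r(Z):=\rk G_Z=|\Omega|-\Dim V(Z)\le d\,\iota(Z),
\label{eq:r}
\end{equation}
with equality if $G_Z$ has dense range. Restricting $G_{Z_2}$ to $V(Z_1)$
gives
\begin{equation}
r(Z_1)\le r(Z_1\cup Z_2)\le r(Z_1)+d\,\iota(Z_2).
\label{eq:sub}
\end{equation}

\paragraph{Entropy per unit volume.}
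Shannon entropy is denoted by $\Ent$, and logarithms are to base two. Let
$\alpha=(\alpha_j)_{j\in\Z^d}$ be a stationary field with countably many
values and $\Ent(\alpha_0)<\infty$. Its entropy per site is
\[
\ent(\alpha)=\lim_L L^{-d}\Ent(\alpha_{Q_L})=\inf_L L^{-d}\Ent(\alpha_{Q_L}).
\]
For two such fields, jointly stationary, and for every $L$,
\begin{equation}
\ent(\alpha')\le\ent(\alpha)+L^{-d}\,\Ent(\alpha'_{Q_L}\mid\alpha).
\label{eq:chain}
\end{equation}
Indeed, tile $Q_{nL}$ by copies of $Q_L$. If $+R$ denotes the
$R$-neighbourhood, then $\Ent(\alpha'_{Q_{nL}})\le
\Ent(\alpha_{Q_{nL}^{+R}})+n^d\,\Ent(\alpha'_{Q_L}\mid\alpha_{Q_L^{+R}})$.
Divide by $(nL)^d$, and let $n\to\infty$ and then $R\to\infty$.

A \emph{$k$-cell} is a half-open dyadic cube of side $2^{-k}$. Let
$\gamma^k_j$ record which $k$-cells of $Q_1+j$ contain a point of $X$.

\begin{lemma}\label{le:ent}
If $X$ is regular, then $\liminf_{k\to\infty}\ent(\gamma^k)/k\ge d\rho$.
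\end{lemma}

\begin{proof}
By the chain rule, $\ent(\gamma^k)\ge\Ent(\gamma_0^k\mid X|_{Q_1^c},X(Q_1))$.
Under this conditioning, let $X(Q_1)=n$ and let $p$ be the density in (R2).
For large $k$ the points $x_1,\dots,x_n$ lie in different $k$-cells. By
Lebesgue's differentiation theorem, the conditional probability $\pi_k$ of
the observed value of $\gamma^k_0$ is then a.s.\
$n!\,2^{-kdn}(p(x_1,\dots,x_n)+o(1))$. So $-k^{-1}\log\pi_k\to dn$, and
Fatou's lemma gives the claim.
\end{proof}

\section{The Smoothed Density Beyond the Linear Approximation}
\label{sec:beyond}

Infinitesimal displacements of the levels are considered first. They are
described by the space $V(X)$. Two configurations at a finite distance from
each other are compared at the end of the section.

For a linear space $U$ of real analytic functions on $\R^d$, let $J^M_xU$
be the space of their Taylor polynomials of degree $M$ at $x$. Call $U$
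\emph{large} if
\[
\liminf_{M\to\infty}M^{-d}\dim J^M_xU>0\quad\text{for every }x\in\R^d .
\]
This property passes to bigger spaces and to subspaces of finite
codimension.

\begin{lemma}\label{le:large}
Let $X$ be regular. Almost surely, $V(X)$ is zero or large. If
$|\Omega|>d\rho$, it is a.s.\ large.
\end{lemma}

\begin{proof}
Put $V=V(X)$ and $\kappa=\E[K_V(0)\mid\mathcal I]$. On $\{\kappa=0\}$ we
have $V=0$ a.s. Applying (\ref{eq:r}) conditionally on invariant events
gives $\kappa\ge|\Omega|-d\rho$. It remains to show that $V$ is large on
$\{\kappa>0\}$.

By the ergodic theorem, the averages of $K_V$ over balls centred at the
origin tend to $\kappa$ a.s. Since $K_V\le|\Omega|$, the same is then true
for every centre $x_0$. Let $V_M\subset V$ consist of the functions whose
derivatives of order less than $M$ vanish at $x_0$. For a unit vector
$f\in\PW$, derivatives of order $M$ along a unit direction are bounded by
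$|\Omega|^{1/2}(2\pi b)^M$. For a unit vector $f\in V_M$, therefore,
\[
|f(x)|\le|\Omega|^{1/2}\frac{(2\pi b|x-x_0|)^M}{M!}\le|\Omega|^{1/2}2^{-M}
\]
on the ball $\mathcal B$ of radius $M/(4\pi eb)$ about $x_0$. Now
$K_V=K_{V_M}+K_{V\ominus V_M}$, and the integral of the last term over
$\R^d$ is the ordinary dimension of $V\ominus V_M$. Hence
\[
\dim J^{M-1}_{x_0}V\ge\int_{\mathcal B}K_V-|\Omega|4^{-M}|\mathcal B|
=(\kappa+o(1))|\mathcal B|. \qedhere
\]
\end{proof}

\begin{lemma}\label{le:generic}
Let $U$ be large and $n\ge1$. For almost every
$(x_1,\dots,x_n)\in(\R^d)^n$:
\begin{itemize}
\item[(i)] the Taylor polynomials of degree two of $f\in U$ at
$x_1,\dots,x_n$ can be prescribed arbitrarily;
\item[(ii)] if $y,v,a_1,\dots,a_n\in\R^d$ satisfy
\begin{equation}
v\cdot\nabla f(y)=\sum_ia_i\cdot\nabla f(x_i)\quad\text{for all }f\in U,
\label{eq:relation}
\end{equation}
then at most one $a_i$ is nonzero.
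\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that $J^2_xU$ is a proper subspace for every $x$. Near a point
where its dimension is greatest, it has a basis depending analytically on
$x$. So on some ball there is a nonzero linear differential operator, with
analytic coefficients and of order $q\le2$, that annihilates $U$. Choose a
point $x_0$ of the ball at which its principal part $D_0$ is nonzero. The
lowest homogeneous Taylor term at $x_0$ of any $f\in U$ is annihilated by
$D_0$. The constant coefficient operator $D_0$ maps the homogeneous
polynomials of degree $p$ onto those of degree $p-q$, being adjoint to
multiplication by its symbol. Summing the dimensions of its kernels over
$p\le M$ gives $\dim J^M_{x_0}U=O(M^{d-1})$, a contradiction.

Thus (i) holds for one point $x_1$. Apply this to the large subspace of
functions whose Taylor polynomial of degree two at $x_1$ vanishes, and
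continue. This produces one $n$-tuple satisfying (i). A finite dimensional
subspace $U_0\subset U$ suffices for that tuple. A nonzero minor is
analytic in the $x_i$, so $U_0$ suffices on an open set $O$ of full measure.

(ii) By Fubini's theorem, applied to each set of at least two indices, it
is enough to show the following. For $n\ge2$, the tuples in $O$ admitting a
relation (\ref{eq:relation}) with all $a_i\ne0$ form a null set. In such a
relation $v\ne0$ by (i), so we may take $|v|=1$. Define
$\Psi:O\times(\R^d\setminus\{0\})^n\to U_0^*$ by
$\Psi(x,a)f=\sum_ia_i\cdot\nabla f(x_i)$. Its derivative in the direction
$(\dot x,\dot a)$ is the functional
\[
f\mapsto\sum_i\left[\dot a_i\cdot\nabla f(x_i)
+\nabla^2f(x_i)(a_i,\dot x_i)\right].
\]
By (i), it vanishes only if all $\dot a_i$ and all symmetric products of
$a_i$ with $\dot x_i$ vanish, that is, only if $\dot a=\dot x=0$. So $\Psi$
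is an immersion, and its domain is a countable union of sets on which it is
bi-Lipschitz. The functionals $f\mapsto v\cdot\nabla f(y)$ with $|v|=1$ form
a set of Hausdorff dimension at most $2d-1$. The same bound holds for its
preimage under $\Psi$, and for the projection of the preimage to $O$. Since
$2d-1<dn$, that projection is null.
\end{proof}

\begin{proposition}\label{pr:linear}
Let $X$ be regular. If $|\Omega|<d\rho$, then $V(X)=0$ a.s. If
$|\Omega|>d\rho$, then almost surely:
\begin{itemize}
\item[(i)] every finitely supported element of $\ell^2(X)$ is of the form
$(\nabla f(x))_{x\in X}$ with $f\in\PW$;
\item[(ii)] for every $y\notin X$ there is $f\in V(X)$ with
$\nabla f(y)\ne0$.
\end{itemize}
\end{proposition}

\begin{proof}
For a cube $Q$ as in (R2), the space $U_Q=V(X\setminus Q)$ contains $V(X)$
and depends only on $X|_{Q^c}$. By Lemma~\ref{le:large} and (R2), the
following holds a.s.\ on the event $V(X)\ne0$: for all such $Q$, the points
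of $X\cap Q$ satisfy the conclusions of Lemma~\ref{le:generic} for $U_Q$.
Property (i) follows on this event. The event is invariant. If it has
positive probability, conditioning on it and using (\ref{eq:r}) gives
$d\rho=r(X)\le|\Omega|$. This proves the first assertion. If
$|\Omega|>d\rho$, the event has probability one, which proves (i).

For (ii), let $S=\PW\ominus V(X)$. For $x\in X$ and $1\le j\le d$, let
$e_{x,j}$ be the unique element of $S$ with
$\partial_ie_{x,j}(x')=\delta_{ij}\delta_{xx'}$ for all $x'\in X$. The closed
span $S'$ of these functions is covariant, and $G_XS'$ is dense in
$\ell^2(X)$. So $\Dim S'\ge d\rho\ge\Dim S$, and $S'=S$ a.s.

Suppose that $y\notin X$ is a critical point of every function in $V(X)$.
Put $a_x=(\partial_1e_{x,j}(y))_{j\le d}$. For $f\in U_Q$, the function
$f-\sum_{x\in X\cap Q}\sum_j\partial_jf(x)e_{x,j}$ belongs to $V(X)$, so
\[
\partial_1f(y)=\sum_{x\in X\cap Q}a_x\cdot\nabla f(x).
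\]
As $Q$ is arbitrary, Lemma~\ref{le:generic}(ii) shows that $a_x=0$ for all
$x\in X$ except possibly one, say $x_0$. The functional
$\partial_1f(y)-a_{x_0}\cdot\nabla f(x_0)$ then vanishes on $V(X)$ and on
every $e_{x,j}$, hence on $\PW$. This means that
$\xi_1e^{2\pi i\xi\cdot(y-x_0)}=a_{x_0}\cdot\xi$ on $\Omega$. The left side
cannot be real on an open set, since $y\ne x_0$.
\end{proof}

The next proposition passes from infinitesimal to finite displacements. The
points of $X$ and the new points of $X'$ have a certain number of
coordinates per unit volume. The relation $X\sim X'$ imposes $r(Z)$
conditions on them, and at least $d\rho$ coordinates have to remain free.

\begin{proposition}\label{pr:entropy}
Let $X$ be regular, let $(X,X')$ be jointly stationary, and suppose that
$X\sim X'$ a.s. Put $Z=\supp(X-X')$ and $Y=(\supp X')\setminus X$. Then
\[
r(Z)\le d\,\iota(Y).
\]
\end{proposition}

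\begin{proof}
Let $W=X\cup Y$, and for $z\in W$ let $c_z=X(\{z\})-X'(\{z\})$. List the
points of $W$ in $Q_1+j$ in lexicographic order. Let $\alpha^k_j$ record, for
each point $z$ on the list, whether $z\in X$, the integer $c_z$, and the
$k$-cell containing $z-j$. This record has a prefix code of finite mean
length, so its entropy is finite. It determines $\gamma_j^k$, and
Lemma~\ref{le:ent} gives
\begin{equation}
\liminf_{k\to\infty}\ent(\alpha^k)/k\ge d\rho .
\label{eq:lower}
\end{equation}
An upper bound is obtained in three steps.

\emph{Step 1: the linearized constraint.} Take a rapidly convergent sum of
even, nonnegative functions in $C_c^\infty(\Omega)$ that is positive on
$\Omega$, and call it $\hat\phi$. Then $\phi$ is a Schwartz limit of elements
of $\SO$, so
\begin{equation}
\sum_{z\in W}c_z\,\phi(z-t)=0\quad\text{for all }t\in\R^d .
\label{eq:constraint}
\end{equation}
Put $\omega(t)=1+\sum_z|c_z|\langle z-t\rangle^{-d-1}$ and
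\[
(Tu)(t)=\frac1{\omega(t)}\sum_{z\in W}c_z\,u_z\cdot\nabla\phi(z-t).
\]
The kernel of $T$ is bounded by $C\theta(t,z)\langle z-t\rangle^{-d-1}$, where
$\theta(t,z)=|c_z|\langle z-t\rangle^{-d-1}/\omega(t)$ satisfies
$\sum_z\theta(t,z)\le1$. Here and below, $C$ is not random. By Schur's test,
$T:\ell^2(W)\to L^2(\R^d)$ is bounded. If $|u_z|\le\sqrt d$ for all $z$, the
same estimate gives
\begin{equation}
|Tu(t)|\le C\langle\dist(t,\supp u)\rangle^{-d-1}.
\label{eq:decay}
\end{equation}

The adjoint is $(T^*g)_z=c_z\nabla(\phi*(g/\omega))(z)$. The functions
$\phi*(g/\omega)$, $g\in L^2$, are dense in $\PW$. Restrict $T^*g$ to $Z$ and
multiply by the bounded factors $w_z/c_z$. The resulting operator has a range
with the same closure as that of $G_Z$, so $\rk T\ge r(Z)$. Fix
$\epsilon>0$. By monotone convergence there is $\sigma>0$ such that the
spectral projection $P$ of $T^*T$ for $(\sigma^2,\infty)$ satisfies
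$\rk P\ge r(Z)-\epsilon$.

\emph{Step 2: two realizations with the same record.} Fix a realization, with
its operators $T$ and $P$. Consider any other realization that satisfies
(\ref{eq:constraint}) and has the same field $\alpha^k$. Matching the points
by their places on the lists, we can write its points as $z+2^{-k}u_z$ with
$u_z\in(-1,1)^d$. The weights $c_z$ are the same. Subtracting the two
equations (\ref{eq:constraint}) and using Taylor's formula gives
$|Tu(t)|\le C2^{-k}$ for all $t$.

Let $v$ be the restriction of $u$ to $Q_L$. It is a vector in $\R^D$, where
$D=d\,W(Q_L)$. Apply (\ref{eq:decay}) to $u-v$ for $t\in Q_L$, and to $v$ for
$t\notin Q_L$. This yields
\begin{equation}
\sigma^2(v,Pv)\le\|Tv\|^2\le C(4^{-k}+L^{-1})L^d .
\label{eq:flat}
\end{equation}
Let $P_L$ be the compression of $P$ to $\R^D$. Let $F$ be the span of its
eigenvectors with eigenvalues at most $\epsilon$, and $s=\dim F$. Since
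$0\le P_L\le1$, we have $s\le(1+\epsilon)D-\Tr P_L$, and so
\begin{equation}
L^{-d}\,\E s\le(1+\epsilon)d\,\iota(W)-r(Z)+\epsilon .
\label{eq:s}
\end{equation}
Fix an integer $\ell\ge1$. We have $\dist(v,F)^2\le(v,Pv)/\epsilon$. By
(\ref{eq:flat}), if $k$ and $L$ exceed a constant depending on $\epsilon$,
$\sigma$ and $\ell$, then $\dist(v,F)\le2^{-\ell}L^{d/2}$.

\emph{Step 3: counting the next $\ell$ digits.} The value of
$\alpha^{k+\ell}_{Q_L}$ for the second realization is determined by the cube
containing $v$ in a fixed grid of mesh $2^{-\ell}$ in $\R^D$. Every cube that
occurs lies in the product of the ball of radius $2\sqrt D$ in $F$ with the
ball of radius $2^{-\ell}(L^{d/2}+\sqrt D)$ in $F^\perp$. In any dimension, a
ball of radius $R$ has volume at most $e^{\pi R^2}$, because
$\int e^{-\pi|x|^2}dx=1$. The product therefore has volume at most
$2^{-\ell(D-s)+C(D+L^d)}$, and at most $2^{\ell s+C(D+L^d)}$ cubes occur. Here
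$C$ is an absolute constant. Consequently
\[
\Ent(\alpha^{k+\ell}_{Q_L}\mid\alpha^k)\le\ell\,\E s+C(\E D+L^d).
\]
By (\ref{eq:chain}) and (\ref{eq:s}), for all large $k$,
\[
\frac{\ent(\alpha^{k+\ell})-\ent(\alpha^k)}{\ell}\le
(1+\epsilon)d\,\iota(W)-r(Z)+\epsilon+\frac{C(d\,\iota(W)+1)}{\ell}.
\]
Sum over $k$ in an arithmetic progression of step $\ell$. By (\ref{eq:lower}),
the right side is at least $d\rho$. Letting $\ell\to\infty$ and
$\epsilon\to0$ gives $d\rho\le d\,\iota(W)-r(Z)$. Since
$\iota(W)=\rho+\iota(Y)$, this is the claim.
\end{proof}

\section{The Correlation Functions}
\label{sec:cor}

It can now be decided when the smoothed statistics determine the unsmoothed
ones. The two sides of the threshold need different arguments.

\subsection{Large window regime}

\begin{theorem}\label{th:large}
Let $X$ be a regular process of intensity $\rho$ in $\R^d$, and let $\Omega$
be a window with $|\Omega|>d\rho$.
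\begin{itemize}
\item[(a)] If $(X,X')$ is jointly stationary, $\iota(X')\le\rho$ and
$X\sim X'$ a.s., then $X=X'$ a.s.
\item[(b)] $X$ is a.s.\ equal to a measurable function of its smoothed
density.
\item[(c)] Every stationary process of intensity at most $\rho$ with the same
smoothed statistics as $X$ has the law of $X$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Y$ and $Z$ be as in Proposition~\ref{pr:entropy}. Since $X$ is simple,
the positive part of $X-X'$ is the set $X_1=X\setminus\supp X'$. The
assumption on intensities gives
\begin{equation}
\iota(Y)\le\iota\big((X-X')^-\big)\le\iota(X_1).
\label{eq:int}
\end{equation}
By Proposition~\ref{pr:linear}(i), $G_{X_1}$ has dense range. As
$X_1\subset Z$, Proposition~\ref{pr:entropy} yields
\[
d\,\iota(X_1)=r(X_1)\le r(Z)\le d\,\iota(Y)\le d\,\iota(X_1).
\]
All these quantities are therefore equal. The nested spaces
$V(Z)\subset V(X_1)$ have the same finite dimension $\Dim$, so they coincide
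a.s. Since $V(X)\subset V(X_1)$ and $Y\subset Z$, each point of $Y$ is critical
for every function in $V(X)$. By Proposition~\ref{pr:linear}(ii), $Y$ is empty.
Then $\iota(X_1)=\iota(Y)=0$, and (\ref{eq:int}) shows that $X=X'$.

Part (c) follows by applying (a) to the canonical coupling. For (b), apply (a)
to the canonical coupling of $X$ with itself. Two conditionally independent
copies coincide, so the conditional law is a point mass.
\end{proof}

The competitor $X'$ need not be regular or even simple. If $0\in\Omega$, the
bound on its intensity is automatic. If $0\notin\Omega$ it cannot be omitted,
since a randomly shifted fine lattice could be added to $X$. Regularity of $X$
cannot be omitted either: the uniformly shifted integer lattice has a constant
smoothed density for $\Omega=(-1,1)$.

For finite matrices, the theorem gives a reconstruction that tolerates errors
and allows any set of times.

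\begin{corollary}
Let $U_N$ and $U'_N$ be random unitary $N\times N$ matrices on a common
probability space. Suppose that the eigenangles of $U_N$, multiplied by
$N/2\pi$ and seen from a uniformly random point, converge in law to a regular
process of intensity one. Let $A\subset(0,\infty)$ be bounded and open, with
$|A|>1/2$, and suppose that
\[
\frac1{N^2}\sum_{k/N\in A}\big|\Tr U_N^k-\Tr (U'_N)^k\big|^2\to0
\quad\text{in probability.}
\]
Then for every $\epsilon>0$, with probability tending to one, the eigenangles of
the two matrices can be paired so that all but $\epsilon N$ pairs differ by less
than $\epsilon/N$.
\end{corollary}

The hypothesis on $U_N$ holds for the circular $\beta$-ensembles \cite{KS,Nakano}.

\begin{proof}
Extend both sets of rescaled angles with period $N$, and shift them by a common
uniform variable, to obtain $X_N$ and $X_N'$. By Poisson summation, the mean of
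$|X_N(f)-X_N'(f)|^2$ over the shift is
\[
N^{-2}\sum_k|\hat f(k/N)|^2\,|\Tr U_N^k-\Tr(U_N')^k|^2 .
\]
Lemma~\ref{le:limit} and Theorem~\ref{th:large}(a), with $\Omega=A\cup(-A)$, show
that $(X_N,X_N')\to(X,X)$ in law.

Call $x\in X_N$ good if all other points of $X_N$ are farther than $2\eta$ from
$x$, and some point of $X'_N$ is closer than $\eta$. Different good points have
different partners. The number of good points in $(0,1)$ is lower
semicontinuous. So the lower limit of the expected fraction of good points is at
least the intensity of the points of $X$ with no neighbour within $2\eta$. This
tends to one as $\eta\to0$, and Markov's inequality completes the proof.
\end{proof}

For the usual smoothing on the real line, stationarity of the competitor can be
dropped. This uses a theorem of Eremenko and Novikov \cite[Theorem~1]{EN}, which
in the present normalization implies the following. Let $n$ be a real measurable
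function of polynomial growth, not almost everywhere zero, whose Fourier
transform vanishes on $(-B,B)$. Then the number $s(R)$ of its sign changes on
$[0,R]$ satisfies $\liminf_{R\to\infty}s(R)/R\ge2B$.

\begin{theorem}\label{th:fixed}
Let $X$ be a regular process of intensity one on $\R$, for example Sine$_\beta$,
and let $\Omega=(-B,B)$ with $B>1/2$.
\begin{itemize}
\item[(a)] Almost surely, $X$ is the only tempered configuration with its
smoothed density.
\item[(b)] Let $X_N$ be any a.s.\ tempered point processes on $\R$. If
$X_N(f)\to X(f)$ in law for every $f\in\SO$, then $X_N\to X$ in law.
\end{itemize}
\end{theorem}

For Sine$_\beta$, the hypothesis of (b) holds whenever the smoothed correlators
of all orders converge to those of Sine$_\beta$.

\begin{proof}
Fix an everywhere positive $\chi\in\SO$ with $\int\chi=1$. It can be obtained by
squaring a function of half the bandwidth and convolving the square with itself.

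(a) We may assume that $X$ is ergodic. Fix a realization that has density one on
both half-lines, and whose translates $X-t$, with $t$ uniform in $[0,R]$,
converge in law to the process as $R\to\infty$. Almost every realization has
these properties. Let $X'\sim X$ be tempered. Since $X'*\chi=X*\chi$,
\[
X'([a,a'])\int_{-K}^K\chi\le\int_{a-K}^{a'+K}(X*\chi)(t)\,dt .
\]
It follows that $X'([-R,R])=O(R)$ and $\limsup X'([0,R])/R\le1$. In particular,
for $R\ge1$ and any measurable $g$,
\begin{equation}
\frac1R\int_0^R\big((X+X')*|g|\big)(t)\,dt\le C\int|g(s)|\langle s\rangle\,ds .
\label{eq:avg}
\end{equation}
The argument of Lemma~\ref{le:limit} now applies to the pairs $(X-t,X'-t)$, with
(\ref{eq:avg}) controlling the tails. Every limit satisfies the hypotheses of
Theorem~\ref{th:large}(a), so its two components are equal. Put $\mu=X-X'$. We
conclude that $(\mu*g)(t)\to0$ in probability, for $t$ uniform in $[0,R]$,
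whenever $g$ is continuous with compact support. By (\ref{eq:avg}), the same
holds for the rapidly decreasing function
\[
\psi(x)=1_{\{x\ge0\}}-\int_{-\infty}^x\chi .
\]

Let $n=\mu*\psi$. It has polynomial growth, and its Fourier transform vanishes on
$\Omega$ because $\hat\psi$ is smooth. Its derivative is $\mu-\mu*\chi=\mu$. Thus
$n$ is a step function with values in $c+\Z$ for some constant $c$. Since
$n(t)\to0$ in probability, $c$ is an integer. Each sign change of $n$ therefore
uses at least two units of variation. The total variation on $[0,R]$ is at most
$2R+o(R)$, so $s(R)\le R+o(R)$. As $2B>1$, the theorem of Eremenko and Novikov
gives $n=0$, and $X'=X$.

(b) Tightness of $X_N(\chi)$ implies tightness of $X_N$. Let $X'$ be a
subsequential limit. For $f\in\SO$, a rapidly convergent positive combination of
integer translates of $\chi$ gives $f_1\in\SO$ with
$f_1(x)\ge\langle x\rangle|f(x)|$. The sum of $|f|$ over the points of $X_N$ with
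$|x|>K$ is at most $X_N(f_1)/K$, and $X_N(f_1)$ is tight. Hence $X'(f)$ converges
absolutely, and it has the law of $X(f)$. In particular, the sequence
$((X'*\chi)(j))_{j\in\Z}$ has the same law as for $X$, so $X'$ is a.s.\ tempered.
In the canonical coupling, $X'=X$ by (a).
\end{proof}

\subsection{Small window regime}

Below the threshold, the competing process is constructed on the torus
$\mathbb T=\R^d/L\Z^d$. Let $\Lambda$ be the set of nonzero $\xi\in L^{-1}\Z^d$ for
which $\xi+[-\frac1{2L},\frac1{2L}]^d\subset\Omega$. Let $\mathcal F_0$ be the
space of real trigonometric polynomials with frequencies in $\Lambda$. Choose a
shortest nonzero $\xi_*\in L^{-1}\Z^d$ outside $\Lambda$, and put
\[
g_*(x)=\cos(2\pi\xi_*\cdot x),\qquad\mathcal F=\mathcal F_0\oplus\R g_* .
\]
The space $\mathcal F$ has dimension $m\le|\Omega|L^d+1$, and its frequencies lie
in $[-b,b]^d\setminus\{0\}$.

Let $x_1,\dots,x_n$ be the points of $X\cap Q_L$. Call $x'\in\mathbb T^n$
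\emph{admissible} if $\sum_if(x_i')=\sum_if(x_i)$ for all $f\in\mathcal F_0$. Two
observations will be used.

First, any measurable choice of an admissible tuple produces a competitor. Extend
both tuples periodically and shift them by a common uniform vector, to obtain a
jointly stationary pair $(X_L,X_L')$ of intensity $\rho$. Clearly $X_L\to X$ in
law. By Poisson summation, $X_L(f)=X_L'(f)$ for each $f\in\SO$ once $L$ is large.
Lemma~\ref{le:limit} gives a stationary limit $(X,X')$ with $X\sim X'$. The
choices below are maximizers over compact sets, so they can be made measurably.

Second, suppose that some of the $x'_i$ are held fixed, and that
$\sum_ig_*(x_i')$ has a local maximum in the others among admissible tuples. Then
\emph{those other points are critical points of one nonzero $g\in\mathcal F$.}
Otherwise the map sending them to the functional $g\mapsto\sum_ig(x_i')$ on
$\mathcal F$ would be a submersion, and $\sum_ig_*(x_i')$ could be increased
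without violating admissibility.

A set of $k$-cells of $Q_L$ is called a \emph{critical pattern} if one nonzero
$g\in\mathcal F$ has a critical point in each of them. The following bound is
proved in appendix~\ref{ap:count}.

\begin{lemma}\label{le:count}
There are a constant $C=C(b,d)$ and an integer $j_0\le|\Omega|L^d/d+CL^{d-1}$ such
that, for all $k\ge1$ and $j\ge0$, the number of critical patterns of $j$ cells is
at most $2^{k((d-1)j+j_0)+C(L^d+j)}$.
\end{lemma}

The two-point measure of a process is $\E\sum_{i\ne j}\delta_{(x_i,x_j)}$. For a
regular process it is absolutely continuous, by (R2).

\begin{theorem}\label{th:small}
Let $X$ be a regular process of intensity $\rho$ in $\R^d$, and let $\Omega$ be a
window with $|\Omega|<d\rho$. There is a process $X'$ of intensity $\rho$, jointly
stationary with $X$, such that $X\sim X'$ a.s.\ and the two-point measure of $X'$
is not absolutely continuous. In particular, $X$ and $X'$ have the same smoothed
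statistics and different two-point measures.
\end{theorem}

\begin{proof}
Fix $k\ge1$, and call the boundaries of the $k$-cells \emph{walls}. Consider the
admissible tuples in which each $x_i'$ lies in the closure of the $k$-cell of
$x_i$. The tuple $x$ itself is one of them. Choose one with the greatest number
$q$ of points on walls. We claim that, for a suitable $k$,
\begin{equation}
\liminf_{L\to\infty}L^{-d}\,\E q>0 .
\label{eq:walls}
\end{equation}

Hold these $q$ points fixed. The allowed positions of the other $n-q$ points form
a compact set. By the maximality of $q$, none of these points can reach a wall. A
maximum of $\sum_ig_*(x'_i)$ over this set is therefore a local maximum as in the
second observation, and the cells of the $n-q$ points form a critical pattern.

So the set of cells occupied by $X\cap Q_L$ consists of a critical pattern of
$j\le n$ cells and $q'\le q$ further cells. The latter can be chosen in at most
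$(2^{kd}L^d)^{q'}/q'!\le2^{kdq'}e^{L^d}$ ways. The pair $(j,q')$ has entropy
$O(L^d)$, since each entry has mean at most $\rho L^d$. Lemma~\ref{le:count} now
gives
\[
L^d\,\ent(\gamma^k)\le\Ent(\gamma^k_{Q_L})\le
k\big((d-1)\rho L^d+j_0+d\,\E q\big)+CL^d,
\]
with $C$ independent of $k$ and $L$. Thus
\[
d\liminf_{L\to\infty}L^{-d}\,\E q\ge
\frac{\ent(\gamma^k)-C}{k}-(d-1)\rho-\frac{|\Omega|}{d}.
\]
By Lemma~\ref{le:ent}, the lower limit of the right side as $k\to\infty$ is at least
$\rho-|\Omega|/d>0$. This proves (\ref{eq:walls}).

Fix such a $k$. Let $\vartheta_L\in\R^d/2^{-k}\Z^d$ be the position of the walls
after the random shift. Pass to a stationary limit $(X,X',\vartheta)$ of
$(X_L,X_L',\vartheta_L)$. The variables $X_L'([0,1]^d)\le X_L([-1,2]^d)$ are uniformly
integrable, because, given the shift, the right side is bounded by a sum of $5^d$
variables distributed as $X(Q_1)$. Hence $\iota(X')=\rho$.

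Uniform integrability and (\ref{eq:walls}) also show that, with probability bounded
away from zero, $X_L'$ has a point on a wall in $[0,1]^d$. This event is closed, so
it has positive probability in the limit. The points of $X'$ on walls form a
stationary process, which is a.s.\ either empty or infinite. So, with positive
probability, two distinct points of $X'$ lie on parallel walls. One coordinate of
their difference then belongs to $2^{-k}\Z$, and such pairs form a Lebesgue null set.
\end{proof}

On the line, the loss of information can be measured exactly.

\begin{theorem}\label{th:distinct}
Let $X$ be a regular process of intensity one on $\R$, and let $\Omega=(-B,B)$ with
$0<B<1/2$. Among the stationary processes $X'$ with the same smoothed statistics as
$X$, the minimum of $\iota(\supp X')$ is attained and equals $2B$.
\end{theorem}

\begin{proof}
Maximize $\sum_ig_*(x_i')$ over all admissible tuples. Every $x'_i$ is then a zero of
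$g'$ for one nonzero $g\in\mathcal F$. The trigonometric polynomial $g'$ is nonzero
and has degree at most $BL+1$, so it has at most $2BL+2$ zeros in a period. The number
of distinct points in an open interval is lower semicontinuous. The limit process
therefore satisfies $\iota(\supp X')\le2B$.

Conversely, put any $X'$ as in the statement in the canonical coupling with $X$, and
let $Y$ and $Z$ be as in Proposition~\ref{pr:entropy}. By Proposition~\ref{pr:linear},
$r(X)=2B$. The sets $Y$ and $X\setminus Z$ are disjoint subsets of $\supp X'$. By
(\ref{eq:sub}) and Proposition~\ref{pr:entropy},
\[
2B=r(X)\le r(Z)+\iota(X\setminus Z)\le\iota(Y)+\iota(X\setminus Z)
\le\iota(\supp X'). \qedhere
\]
\end{proof}

\section{Conclusion}

For a regular spectrum, the effect of smoothing is decided by the volume of the window.
If $|\Omega|>d\rho$, the smoothed density determines every level, and its law determines
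all unsmoothed correlations, including their oscillating terms. If $|\Omega|<d\rho$, its
law does not even determine the two-point function. Neither the symmetry class nor the
shape of the window enters. For a real spectrum with a sharp frequency cutoff, the
dividing wavelength is two mean level spacings.

The critical case $|\Omega|=d\rho$ remains open. It would also be useful to have a rate
in the Corollary, and an efficient reconstruction for general windows.

\appendix

\section{Dimension per unit volume}
\label{ap:dim}

The facts used in section~\ref{sec:review} are standard properties of a trace, and are
recalled here with their proofs.

For a covariant positive operator $A$, let $\tau(A)=\E\Tr(1_{Q_1}A1_{Q_1})$, so that
$\Dim V=\tau(P_V)$. Additivity and the value of $\Dim\ell^2(Z)$ are immediate. If
$\Dim V=0$, then $P_V1_{Q_1+j}=0$ a.s.\ for all $j\in\Z^d$, so $V=0$. For a covariant
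bounded operator $J$, stationarity gives
\[
\tau(J^*J)=\sum_j\E\|1_{Q_1+j}J1_{Q_1}\|_{HS}^2
=\sum_j\E\|1_{Q_1}J1_{Q_1-j}\|_{HS}^2=\tau(JJ^*).
\]
Taking for $J$ the partial isometry in the polar decomposition of $T$ proves
(\ref{eq:rank}). An operator defined on a closed subspace is understood to vanish on its
orthogonal complement.

If $(f_i)$ is an orthonormal basis of $V\subset\PW$, then $K_V=\sum_if_i^2$ and
$\Tr(1_{Q_1}P_V1_{Q_1})=\int_{Q_1}K_V$. Hence $\Dim V=\E K_V(0)$. The reproducing kernel
of $\PW$ is $\int_\Omega e^{2\pi i\xi\cdot(x-y)}d\xi$, so $K_{\PW}=|\Omega|$. The operator
$G_Z$ is bounded because, by Sobolev's inequality and the boundedness of $\Omega$,
\[
\|G_Zf\|^2\le\sum_{j\in\Z^d}\sup_{Q_1+j}|\nabla f|^2\le C\|f\|^2 .
\]

All projections used in the text are measurable, since they arise from measurable
operators by functional calculus or as countable spans. The relations
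(\ref{eq:relation}) for $U_Q$ can be tested on the projections to $U_Q$ of a fixed dense
sequence in $\PW$. They are closed conditions on parameters in a $\sigma$-compact set, so
the exceptional events in Proposition~\ref{pr:linear} are measurable.

\section{Counting the critical patterns}
\label{ap:count}

This appendix proves Lemma~\ref{le:count}. Let $A_j\subset\mathbb T^j$ be the compact set
of $j$-tuples of critical points of a common nonzero $g\in\mathcal F$. Constants depend
only on $b$ and $d$.

\emph{Step 1: $A_{j_0}$ is null.} Let $U\subset\mathcal F$ be a subspace of dimension
greater than $(2bL+1)^{d-1}$. Order the frequencies lexicographically. The elements of
the complexification of $U$ have $\dim U$ different leading frequencies. These cannot all
lie in a hyperplane, so $d$ of them, $\xi_1,\dots,\xi_d$, are linearly independent. The
Jacobian of the corresponding functions has a leading coefficient proportional to
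$\det(\xi_1,\dots,\xi_d)$, so it is not identically zero. Hence at some point the
gradients of $U$ span $\R^d$, and requiring this point to be critical lowers the
dimension by $d$.

The dimension of any nonzero subspace can be lowered by at least one in the same way,
since $\mathcal F$ contains no nonzero constant. Starting from $\mathcal F$, we reach the
zero space after $j_0\le m/d+(2bL+1)^{d-1}$ points. So $A_{j_0}$ is contained in the zero
set of a nonzero analytic minor, and it is null.

\emph{Step 2: reduction to flats.} Put $D=dj$ and $s=(d-1)j+j_0$. Consider a shifted grid
of mesh $2^{-k}$ in $\mathbb T^j$. A \emph{flat} of codimension $p$ is obtained by fixing
$p$ coordinates at grid values. There are $\binom Dp(2^kL)^p$ such flats. If $p>s$, all
coordinates of at least $j_0$ points are fixed. By Step 1, the shift can be chosen so that
no flat with $p>s$ meets $A_j$.

If a closed cube of this grid meets $A_j$, take a face of least dimension that does so. This
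face meets $A_j$ and its relative boundary does not. Call such faces \emph{essential}. Each
of them belongs to at most $2^D$ cubes.

\emph{Step 3: a flat of codimension $p$ has at most $C^{D+m}L^{D-p}$ essential faces of
dimension $D-p$.} Replace each free coordinate $x$ by $t=\cot(\pi(x-a)/L)$, where $a$ is
a grid value of that coordinate. This chart covers the interiors of all the faces in
question. Identify $g\in\mathcal F$ with its coefficients $(g_1,\dots,g_m)$ in a basis.
After denominators are cleared, the equations $\nabla g(x_i)=0$ are linear in $g$ and
polynomial of degree at most $2dbL$ in $t$. Together with $\sum_lg_l^2=1/4$, they define an
algebraic set $\tilde A\subset\R^{D-p+m}$. Different essential faces give disjoint, nonempty
subsets of $\tilde A$ that are both open and closed. It is enough to count the components of
$\tilde A$.

Substitute $g_l=T_L(u_l)$, where $T_L$ is the Chebyshev polynomial of degree $L$. The set
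$\{|T_L|\le1/2\}$ consists of $L$ disjoint closed intervals, each mapped homeomorphically
onto $[-1/2,1/2]$. The new algebraic set is therefore a disjoint union of $L^m$ copies of
$\tilde A$. Its equations have degree at most $\nu=(2db+1)L$. By Milnor's theorem
\cite{Milnor}, a real algebraic set in $\R^e$ defined by equations of degree at most $\nu$
has at most $\nu(2\nu-1)^{e-1}$ components. So $\tilde A$ has at most
$L^{-m}(2\nu)^{D-p+m}\le C^{D+m}L^{D-p}$ components.

\emph{Step 4: summation.} The number of cubes of the shifted grid that meet $A_j$ is at most
\[
2^D\sum_{p\le s}\binom Dp(2^kL)^p\,C^{D+m}L^{D-p}\le(4C)^{D+m}L^D2^{ks}.
\]
Each of them meets at most $3^D$ cells of the unshifted grid. A critical pattern of $j$ cells
gives $j!$ different cells of the unshifted grid in $\mathbb T^j$ that meet $A_j$, and
different patterns give different cells. Since $L^{dj}/j!\le e^{L^d}$ and $m\le CL^d$, the
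lemma follows.

\end{document}
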